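# SMOOTHED COMPLEXITY OF FOLLOWING STRONGLY REGULAR PATHS IN PARAMETRIC QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-following methods carry a local minimizer of one problem along a homotopy to a minimizer of another. We study their cost for bound-constrained, possibly nonconvex quadratic programs in $n$ variables whose linear term is affine in the parameter. Gaussian noise is added to the constant part of the linear term and to the bounds. The Hessian and the homotopy direction are normalized and are not perturbed. We consider paths on which the strong second-order sufficient condition holds with a uniform modulus.

When the modulus and the noise level both equal $n^{-C}$, for a sufficiently large constant $C$, the worst expected number of active sets on such a path is $2^{\Theta(\sqrt n)}$. For strongly convex problems with the same modulus it is polynomial. In the same setting, approximating the end of the path to constant accuracy is PSPACE-hard. With further constraints that are inactive along the path, it is NP-hard to find even an approximately feasible point of the final problem. Both hardness results use randomized reductions. The lower bounds come from a homotopy whose solution path measures the noise and cancels it.

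**Key words.** Parametric nonlinear programming, sequential quadratic programming, active-set methods, strong regularity, smoothed analysis, computational complexity.

**AMS subject classifications.** 90C31, 90C20, 90C55, 90C60, 68Q17

## 1. Introduction

Model predictive control and interactive design produce sequences of related optimization problems. Sequential quadratic programming (SQP) exploits the relation by tracing a path of local minimizers from a solved problem to the next one. Kungurtsev and Diehl [12] developed an exact-Hessian method of this kind. It keeps the strongly active constraints as equalities, so that a strong second-order condition makes every subproblem convex.

The cost of such a method is determined by the number of steps. The finite termination result [12, Theorem 4.3] assumes a Lipschitz path, bounded error-bound constants, and a uniform domain of quadratic convergence. The size of that domain is left for future research. This raises a basic question: if a path reaches the target problem and is well conditioned throughout, can it be followed efficiently? Exponentially long paths are usually fragile, so one would hope for a positive answer at least after a small random perturbation.

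We show that the answer is negative for perturbations of the linear term and the bounds, and we determine how much such perturbations help. We study

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad \tfrac12x^TQx+(q+td)^Tx\qquad\text{subject to}\quad l\le x\le u, \tag{1.1}
$$

where $Q$ is symmetric, $l<u$, and $t\in[0,1]$. The linear independence constraint qualification always holds, and the quadratic model used by SQP is exact.

**Definition 1.1.** (First-order conditions) *Let $y=Qx+q+td$. A feasible $x$ is a* KKT point *if $y_i\ge0$ when $x_i=l_i$, $y_i\le0$ when $x_i=u_i$, and $y_i=0$ otherwise. Its* active set *records which variables are at their lower bounds and which are at their upper bounds.*

**Definition 1.2.** (Regular paths) *Let $\mathcal I=\{i:y_i=0\}$. A KKT point is* $\mu$-regular, *for $\mu>0$, if $[Q]_{\mathcal I}\succeq\mu I$. A* $\mu$-regular path *is a continuous function $x(t)$ on an interval whose values are $\mu$-regular KKT points.*

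This is the strong second-order sufficient condition with modulus $\mu$. It makes $x(t)$ a strict local minimizer that is strongly regular in the sense of Robinson [19]. We use the same terms for other continuous families of linear terms.

**Definition 1.3.** (Perturbations) *A* perturbation *replaces $(q,l,u)$ by $(q+g,\ l+g^l,\ u+g^u)$, with the same vectors for all $t$. It is* Gaussian of level $\sigma$ *if all $3n$ entries are independent $N(0,\sigma^2)$ variables.*

Let $Z_\mu$ be the largest number of distinct active sets on a $\mu$-regular path of the perturbed problem, over all such paths with domain $[0,T]\subseteq[0,1]$. If there is no such path, put $Z_\mu=0$. The results of Sections 3 and 6 use the following normalization.

**Assumption 1.1.** *$\|Q\|\le1$, $\|d\|\le1$, and $\mu,\sigma\in(0,1]$.*

We prove that, for Gaussian perturbations and large $n$,

$$
2^{c\sqrt n}\ \le\ \sup_{Q,q,d,l,u}\mathbb E\,Z_\mu\ \le\ 900\Big(\frac n{\mu\sigma}\Big)^2\,27^{\sqrt n}. \tag{1.2}
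$$

The upper bound holds for all $\mu$ and $\sigma$. The lower bound requires $\mu,\sigma\le n^{-C}$, where $c,C>0$ are absolute constants. We also show that algorithms which leave the path cannot reach its end in polynomial time, unless BPP = PSPACE.

Section 2 collects properties of regular paths and states the method. Section 3 proves the upper bound. Section 4 constructs a path that performs a computation, and Section 5 protects it against perturbations. Section 6 proves the lower bounds, and Section 7 lists open questions.

### 1.1. Previous work

Path-following for nonlinear programs is treated in the book of Guddat, Guerra Vazquez and Jongen [9]. Dontchev et al. [3] prove tracking estimates under strong regularity for sufficiently small steps. Kungurtsev and Jäschke [13] allow nonunique multipliers. The recent analysis [11] assumes a finite partition of the path into pieces with constant active set. These results do not address the growth of the number of steps with the dimension.

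For convex problems, exponentially long paths were found by Murty [18], Gärtner, Jaggi and Maria [7], and Mairal and Yu [16]. Random perturbations give polynomial bounds for the shadow-vertex method (Spielman and Teng [20]) and for the Lasso path (Li and Singer [14]). Our upper bound uses the scheme of [14], which counts the indices that can change in a short parameter interval. Here it must cover exponentially many possible branches.

Goldberg, Papadimitriou and Savani [8] prove PSPACE-completeness for homotopy methods for fixed points and equilibria. Their data are exact, and their paths may turn back in the parameter. Ahmadi and Zhang [1] and Fearnley et al. [5] prove worst-case hardness of finding local minimizers and KKT points of quadratic programs.

The closest smoothed lower bound is due to Michel and Scott [17]. They show that 3-FLIP local search for Max-Cut with random edge weights has executions of length $2^{\Omega(\sqrt n)}$. They tune each of $O(k)$ vertices with $O(k)$ auxiliary vertices, and our exponent arises from the same count. In their result the tuning is chosen by an adversary who sees the noise and selects the moves. A regular path offers no choices, so here the path itself must do the tuning.

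Several ingredients are borrowed. Quadratic gates built from squared residuals and complementarity products appear in [5]. Selection by mutual inhibition is standard in threshold-linear networks [10]. Clocked reversible computation goes back to Bennett [2] and Likharev [15], and we use Eppstein's theorem [4] on iterated reversible circuits. The noise is cancelled by successive approximation, as in an analog-to-digital converter.

**Contribution:** To our knowledge, (1.2) is the first determination, up to the constant in the exponent, of the smoothed number of active sets on a regular path of local minimizers. The main new tool is a transformation that makes an exponentially sensitive path survive almost every perturbation of inverse-polynomial size.

### 1.2. Notation

The principal submatrix of $Q$ with indices in $\mathcal J$ is $[Q]_{\mathcal J}$. Conditions on an empty submatrix hold vacuously. Unmarked norms are Euclidean or spectral, and $\|Q\|_\infty$ is the largest absolute row sum. We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$.

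## 2. Predictor methods for parametric quadratic optimization

### 2.1. Properties of regular paths

We use the standard fact that the minimizer of a $\mu$-strongly convex quadratic over a fixed closed convex set is $1/\mu$-Lipschitz in the linear term.

**Lemma 2.1.** *Let $x(t)$ be a $\mu$-regular path of (1.1).*

*(a) It is Lipschitz with constant $\|d\|/\mu$.*

*(b) Any continuous path of KKT points that meets it coincides with it on their common interval.*

*(c) The parameters at which it has a given active set form an interval, on which $x(t)$ is affine.*

*Proof.* Fix $t_0$. Near $(x(t_0),t_0)$, the nonzero components of $y$ keep their signs. At any nearby KKT point the corresponding variables therefore stay at the same bounds, and the others solve a $\mu$-strongly convex problem. This gives local uniqueness and the local Lipschitz bound. Parts (a) and (b) follow by connectedness.

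If $x(t_1)$ and $x(t_2)$ have the same active set, their linear interpolation consists of KKT points with that active set. Part (b) now gives (c). ∎

The modulus does not bound the size of the neighborhood in this proof. For that we need a second quantity. For a problem with only the constraints $x\ge0$, say that a KKT point has *margin $\delta$ with index set $\mathcal J$* if

$$
[Q]_{\mathcal J}\succeq\tfrac12I\qquad\text{and}\qquad y_i\ge\delta>0\quad\text{for all }i\notin\mathcal J .
$$

**Lemma 2.2.** *Let a linear term $c$ and a KKT point $\bar x$ for the constraints $x\ge0$ depend continuously on a parameter in a compact set. Suppose that each $\bar x$ has margin $\delta$, with an index set $\mathcal J$ that may vary. If $(1+2\|Q\|)\|r\|<\delta$, then the problems with linear term $c+r$ have a continuous family of $\frac12$-regular KKT points $x$. These points vanish outside $\mathcal J$ and satisfy $\|x-\bar x\|\le2\|r\|$.*

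*Proof.* Let $x$ minimize the new objective over nonnegative vectors supported in $\mathcal J$. Then $\|x-\bar x\|\le2\|r\|$.

Throughout the ball of radius $2\|r\|$ about $\bar x$, the new gradient is positive outside $\mathcal J$. Hence $x$ is a $\frac12$-regular KKT point, and it is the only KKT point in that ball. This characterization gives a bounded single-valued map with closed graph, which is therefore continuous. ∎

### 2.2. Statement of the algorithm

At a regular point, the predictor subproblem [12, (3.1)] is the strictly convex program

$$
\begin{aligned}
\underset{\Delta x}{\text{minimize}}\quad&\tfrac12\Delta x^TQ\Delta x+d^T\Delta x\\
\text{subject to}\quad&\Delta x_i=0\ \ (i\notin\mathcal I),\qquad \Delta x_i\ge0\ \ (x_i=l_i),\qquad \Delta x_i\le0\ \ (x_i=u_i).
\end{aligned}\tag{2.1}
$$

Its optimality conditions show that $x+s\Delta x$ is a KKT point at $t+s$ for small $s\ge0$. No corrector is needed, and we obtain the parametric active-set method (see, e.g., [6]).

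**Algorithm 2.1** Parametric active-set method.

1. Begin with a KKT point $x$ at $t=0$.
2. If $t=1$ or $x$ is not $\mu$-regular, stop.
3. Solve (2.1) for $\Delta x$.
4. Find the largest $\Delta t\le1-t$ such that $x+s\Delta x$ is a KKT point at $t+s$ for all $s\in[0,\Delta t]$.
5. Set $x=x+\Delta t\,\Delta x$ and $t=t+\Delta t$. Go to Step 2.

A component of $y$ that is nonzero at the start of a step can vanish only at its end. The computed path is thus $\mu$-regular, except possibly at its last point. By Lemma 2.1(c) and the maximality of $\Delta t$, the midpoints of different steps have different active sets. The algorithm therefore solves at most $Z_\mu$ subproblems.

## 3. Upper bounds

We first record that the perturbation suffices to make convex paths short.

**Proposition 3.1.** *Under Assumption 1.1, suppose that $Q\succeq\mu I$ and the perturbation is Gaussian of level $\sigma$. Then $\mathbb EZ_\mu\le1+4n/(\mu\sigma)$.*

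*Proof.* Condition on all of the perturbation except $g_i$. Fix $x_i$ at its lower bound and minimize over the other variables. The $i$th gradient component at this minimizer is $g_i+\chi(t)$, where $\chi$ is piecewise affine, $2/\mu$-Lipschitz, and independent of $g_i$. The bound is active in the full problem exactly when $g_i+\chi(t)\ge0$.

The expected number of zeros of $g_i+\chi$ is at most the total variation of $\chi$ times the maximum density of $g_i$. This is at most $1/(\mu\sigma)$. The same holds for each of the $2n$ bounds, and each zero adds at most two active sets. ∎

**Theorem 3.1.** *Under Assumption 1.1, for any symmetric $Q$ and a Gaussian perturbation of level $\sigma$,*

$$
\mathbb EZ_\mu\le900\Big(\frac n{\mu\sigma}\Big)^227^{\sqrt n}.
$$

*Proof.* Condition on the perturbed bounds and denote them by $l,u$. We may assume $l<u$.

At a KKT point put $v=x-y$. Then $x_i=l_i$ if and only if $v_i\le l_i$, and $x_i=u_i$ if and only if $v_i\ge u_i$. Along a $\mu$-regular path, $v$ is $3/\mu$-Lipschitz by Lemma 2.1.

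Fix an active set $\mathcal A$ whose set $\mathcal F$ of free variables has $[Q]_{\mathcal F}$ nonsingular. Let $D$ be the coordinate projection onto $\mathcal F$. At a KKT point with this active set,

$$
(QD+I-D)v=-g+c_{\mathcal A}(t),
$$

where $c_{\mathcal A}(t)$ is deterministic. The matrix is nonsingular and has norm at most $2$. Define $v^{\mathcal A}(t)$ by this equation for every $g$. It is a Gaussian vector with covariance at least $\sigma^2I/4$. Any $k$ of its components thus have joint density at most $\sigma^{-k}$.

Set

$$
\Gamma=\frac{12n}{\mu\sigma},\qquad k=1+\lceil\sqrt n\rceil,\qquad M=\big\lceil\Gamma^29^{\sqrt n}\big\rceil,
$$

and divide $[0,1]$ into $M$ equal intervals with left endpoints $t_j$. Call $i$ *critical* for $(\mathcal A,j)$ if $v_i^{\mathcal A}(t_j)$ is within $3/(\mu M)$ of $l_i$ or $u_i$. The probability that some pair $(\mathcal A,j)$ has $k$ critical indices is at most

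$$
3^nM\,n^k\Big(\frac{12}{\mu\sigma M}\Big)^k=3^n\Gamma^kM^{1-k}\le3^{-n}.
$$

Since $Z_\mu\le3^n$, this event contributes at most $1$ to the expectation.

Outside this event, consider any $\mu$-regular path starting at $t=0$. On the $j$th interval, only indices that are critical for its active set at $t_j$ can change status. The path has at most $3^{k-1}$ active sets there. Hence

$$
\mathbb EZ_\mu\le1+3^{k-1}M\le1+6\Gamma^227^{\sqrt n},
$$

which implies the result. ∎

## 4. A homotopy that performs a computation

This section uses exact data and only nonnegativity constraints. The parameter ranges over $[-1,1]$. We postpone normalization to Section 6.

### 4.1. Reversible steps

A *word* consists of $S$ cells, each holding a symbol from $\Sigma=\{0,1\}^3$. A *reversible step* $\Phi$ first permutes the $3S$ bit positions and then applies a permutation $\pi_j$ of $\Sigma$ in each cell $j$.

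We use two known facts about circuits of reversible gates with at most three wires each.

- Computing the $r$th iterate of such a circuit on a given input, with $r$ in binary, is complete for $\mathrm{FP}^{\mathrm{PSPACE}}$, and in particular is PSPACE-hard [4, Theorem 3 and Observation 9].
- A polynomial-time bijection with a polynomial-time inverse is computed by such a circuit, constructible in polynomial time, using extra wires that start and end at zero [4, Lemma 2].

A circuit with $D$ gates is simulated by a reversible step as follows. Take $D$ registers, each a copy of the set of wires, padded to a multiple of three. Group register $i$ into cells so that the wires of gate $i$ share a cell. Let $\Phi$ move register $i-1$ into register $i$, cyclically, and apply gate $i$ there. Then $\Phi^D$ applies the circuit once to register $D$. Consequently, computing $\Phi^R(w)$ from $\Phi$, $w$ and a binary integer $R$ is PSPACE-hard.

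Fix $\Phi$, $w$, and integers $N\ge1$ and $1\le R\le2^N$. Write $w^k=\Phi^k(w)$ for $k\in\mathbb Z$, and set

$$
\varepsilon=\frac1{20},\qquad\delta=\frac{\varepsilon^{N+1}}{2S}.
$$

### 4.2. Statement of the problem

A *gate* consists of a positive and a negative group of variables, with sums $P$ and $M$, and an *input* $c$. The input is affine in $t$ and in the variables of earlier gates. Groups have one variable unless stated otherwise. We use the following gates.

**Clock.** The first gate has input $t$. With $M$ its negative variable, put $\theta=R(1-M)$ and $(A_0,B_0)=(1-2^{-N}\theta,\ 2^{-N}\theta)$. For $j=1,\dots,N$, stage $j$ has four gates with inputs

$$
\varepsilon A_{j-1},\qquad\varepsilon B_{j-1},\qquad\varepsilon(A_{j-1}+B_{j-1}),\qquad\varepsilon(A_{j-1}-B_{j-1}).
$$

If $T_1,\dots,T_4$ are their totals $P+M$, put $(A_j,B_j)=(T_1-T_2,\ T_3-T_4)$.

**Cells.** Each cell has two gates, with inputs $\varepsilon A_N/S$ and $\varepsilon B_N/S$. The positive and negative groups of the first are called phases $0$ and $2$. Those of the second are phases $1$ and $3$. Phases are read modulo $4$. Phase $k$ of cell $j$ has one variable $(j,k,\omega)$ for each $\omega\in\Sigma$.

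**Outputs.** Each bit position $i$ has a gate with input $t$, whose positive group has two variables $o_{i,0}$ and $o_{i,1}$.

Two distinct variables *conflict* in the following cases.

1. They belong to the same group.
2. They are $(i,k,\omega)$ and $(j,k+1,\omega')$, and $\Phi$ moves some bit from cell $i$ to cell $j$ on which $\omega$ and $\pi_j^{-1}(\omega')$ disagree.
3. They are $o_{i,b}$ and $(j,R,\omega)$, position $i$ lies in cell $j$, and the bit of $\omega$ at that position differs from $b$.

The objective is

$$
\sum_{\text{gates}}\Big(\tfrac12(P-M-c)^2+PM\Big)+\sum_{\text{conflicts }\{i,j\}}x_ix_j. \tag{4.1}
$$

There are $n_0=O(N+S)$ variables. Denote the Hessian by $Q_0$ and the linear term, which is affine in $t$, by $q_0(t)$. Their entries are bounded by an absolute constant.

### 4.3. The solution path

**Lemma 4.1.** *The diagonal entries of $Q_0$ lie in $[1,2]$. If $\mathcal J$ contains no conflicting pair, then $[Q_0]_{\mathcal J}\succeq\frac12I$.*

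*Proof.* Let $v$ be supported in $\mathcal J$. In this proof, $P,M,c,A_j,B_j$ denote the linear parts of these expressions, evaluated at $v$. Each group has at most one nonzero component, so $\sum(P^2+M^2)=\|v\|^2$.

The squares of the inputs of stage $j+1$ sum to $3\varepsilon^2(A_j^2+B_j^2)$. Those of the cell gates sum to at most $\varepsilon^2(A_N^2+B_N^2)$. Also, $A_j^2+B_j^2$ is at most four times the squared norm of the part of $v$ in stage $j$, where stage $0$ is the first gate. Thus $\sum c^2\le12\varepsilon^2\|v\|^2$, and

$$
v^TQ_0v=\sum\big(P^2+M^2-2c(P-M)+c^2\big)\ge(1-2\sqrt{24}\,\varepsilon)\|v\|^2\ge\tfrac12\|v\|^2.
$$

For a coordinate vector the terms $c(P-M)$ vanish, so the sum lies in $[1,1+12\varepsilon^2]$. ∎

We define $\bar x(t)$ by requiring $P=c^+$ and $M=c^-$ at every gate, and then specifying which variable of each group carries its sum. The first gate gives $\theta=R\min(1,1+t)$.

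Let $\gamma$ be the curve of period $4$ that interpolates $(1,0),(0,1),(-1,0),(0,-1)$ linearly at $0,1,2,3$. The positively homogeneous map

$$
(A,B)\mapsto\big(|A|-|B|,\ |A+B|-|A-B|\big)
$$

sends $\gamma(s)$ to $\gamma(2s)$. Indeed, the two sides agree at multiples of $\frac12$ and are affine between them. By induction, $(A_N,B_N)=\varepsilon^N\gamma(\theta)$.

The required group sums in the cells are therefore obtained by placing, for each integer $k$, the amount

$$
2\delta\,(1-|\theta-k|)^+\quad\text{on the variable }(j,k,w^k_j). \tag{4.2}
$$

Finally, set $o_{i,b}=t^+$ when $b$ is the $i$th bit of $w^R$, and $o_{i,b}=0$ otherwise. The path $\bar x(t)$ is continuous and has components in $[0,1]$.

For $0\le k\le R$, let $\mathcal J_k$ consist of

- all variables in groups of size one;
- the variables $(j,k',w_j^{k'})$ for all $j$ and $k'\in\{k-1,k,k+1\}$;
- if $k=R$, the variables $o_{i,b}$ that agree with $w^R$.

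**Proposition 4.1.** *The set $\mathcal J_k$ contains no conflicting pair. If $|\theta-k|\le\frac12$, then $\bar x(t)$ is a KKT point of (4.1) with margin $\delta$ and index set $\mathcal J_k$.*

*Proof.* Consecutive words are consistent, and phases $k-1$ and $k+1$ are not consecutive modulo $4$. Thus $\mathcal J_k$ has no conflicts. It contains the support of $\bar x(t)$.

All residuals $P-M-c$ vanish. The gradient component $\bar y_i$ is therefore the sum of the opposite group in the same gate, plus the sum of the variables that conflict with $i$. It is nonnegative, and it is zero on the support. So $\bar x(t)$ is a KKT point.

Each variable $(j,k,w_j^k)$ is at least $\delta$. Consider a variable outside $\mathcal J_k$.

- If it is in phase $k+2$, its opposite group contains one of these variables.
- If it is in phase $k$, it shares a group with one of them.
- If it is in phase $k\pm1$, it gives the wrong value to some moved bit, and conflicts with one of them by rule 2.
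- If it is an output and $k=R$, it conflicts with one of them by rule 3.
- If it is an output and $k<R$, its opposite group equals $t^-\ge1/(2R)\ge\delta$.

In each case $\bar y_i\ge\delta$. Lemma 4.1 completes the proof. ∎

## 5. Homotopies for perturbed problems

The margin $\delta$ is exponentially small, so Lemma 2.2 does not cover noise of inverse-polynomial size. We now add an initial part to the path that reduces the noise below the margin. Throughout this section,

$$
\nu=n_0+1,\qquad\rho=\frac1{100\nu}.
$$

All lower bounds are zero, and all upper bounds are arbitrary numbers in $[1,\frac32]$. Every linear coefficient has an error of size at most $\rho$, and $g$ denotes the vector of these errors. The data that we construct depend neither on $g$ nor on the upper bounds.

### 5.1. Comparing two variables

**Lemma 5.1.** *Let two variables $\xi_1,\xi_2$, with upper bounds $u_1,u_2\ge1$, have gradient components*

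$$
y_1=\kappa_1\xi_1+8\xi_2-\alpha_1(s-s_1),\qquad y_2=\kappa_2\xi_2+8\xi_1-\alpha_2(s-s_2),
$$

*where $\kappa_i,\alpha_i\in[1,2]$. If $s_1<s_2$ and $\alpha_2(s-s_2)<8$, then*

$$
\xi_1=\min\{u_1,\ \alpha_1(s-s_1)^+/\kappa_1\},\qquad\xi_2=0
$$

*satisfy the first-order conditions, with $y_2>0$.*

*Proof.* The condition on $\xi_1$ is immediate. If $\xi_1=u_1$, then $y_2\ge8-\alpha_2(s-s_2)>0$. Otherwise $8\xi_1\ge4(s-s_1)^+\ge\alpha_2(s-s_1)$, and so $y_2\ge\alpha_2(s_2-s_1)>0$. ∎

We call $s_1,s_2$ the *thresholds*, $\xi_1$ the *winner*, and $\xi_2$ the *loser*. The loser never enters $\mathcal I$, however close the thresholds are. An arbitrarily small difference can thus be detected with no loss in the modulus of regularity.

### 5.2. Cancelling the perturbation

Add a reference variable $x_0$ to the variables $x_1,\dots,x_{n_0}$ of Section 4, and write $x=(x_0,\dots,x_{n_0})$. For $r\in\mathbb R^\nu$ define

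$$
\varphi_0(r)=\tfrac12r_1-r_0,\qquad\varphi_j(r)=r_j-r_0\quad(1\le j\le n_0).
$$

Each functional has the form $r_i/\alpha-r_0$, with $i\ge1$ and $\alpha\in\{1,2\}$. Since $r_0=\varphi_1(r)-2\varphi_0(r)$, they form a basis, and

$$
\|r\|_\infty\le4\max_j|\varphi_j(r)|. \tag{5.1}
$$

Let $h^0,\dots,h^{n_0}$ be the dual basis, so that $\|h^j\|_\infty\le4$. Choose $m=O(N+S)$ with

$$
(1+2\|Q_0\|)\,\sqrt\nu\;8\rho\,(3/4)^m<\delta/4. \tag{5.2}
$$

**The quadratic terms.** Start from the quadratic part of (4.1), and add $\frac12x_0^2+8x_0\sum_{i\ge1}x_i$. For each functional $\varphi_j(r)=r_i/\alpha-r_0$ there are $m$ successive *rounds*, with weights $\eta=\rho(3/4)^k$ for $k=0,\dots,m-1$. Each round has four new *memory variables* $a_\pm,b_\pm$ and contributes

$$
\begin{aligned}
&\tfrac12(a_+^2+a_-^2+b_+^2+b_-^2)+8a_+a_-+8b_+b_-\\
&\qquad+a_+x_i+a_-x_0+a_+b_-+a_-b_++\eta\,(b_--b_+)\,(h^j)^Tx .
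\end{aligned}\tag{5.3}
$$

Let $Q_1$ be the resulting Hessian, and put $H=\lceil2\|Q_1\|_\infty\rceil+2$.

**The linear terms.** We define a polygonal curve $F(\tau)$, $0\le\tau\le K$, with vertices at the integers. In $F(0)$, each component of $x$ has coefficient $H$ and each memory variable has coefficient $2$. A round takes seven segments. Coefficients that are not mentioned stay fixed.

| Segment | Variables | Change of coefficients | Purpose |
|---|---|---|---|
| 1 | $x_i,x_0$ | $(H,H)\to(\alpha,1)$ | select the pair |
| 2 | $x_i,x_0$ | $(\alpha,1)\to(-\alpha,-1)$ | compare |
| 3 | $a_\pm$ | $2\to-2$ | record the winner |
| 4 | $x_i,x_0$ | $(-\alpha,-1)\to(\alpha,1)$ | undo the comparison |
| 5 | $x_i,x_0$ | $(\alpha,1)\to(H,H)$ | deselect the pair |
| 6 | $b_\pm$ | $2\to-2$ | apply the correction |
| 7 | $a_\pm$ | $-2\to2$ | erase the record |

After the last round come four final segments. They move the coefficients of $x_1,\dots,x_{n_0}$ successively to

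$$
\tfrac14\bar y(-1),\qquad\tfrac14q_0(-1),\qquad\tfrac14q_0(1),\qquad\tfrac14q_0(1).
$$

The last segment is constant, and $K=7\nu m+4$.

**The residual.** The effect of the rounds is described by a recursion. Initially $r$ is the part of $g$ belonging to $x$. A round for $\varphi_j$ makes the update

$$
r\leftarrow r\mp\eta\,u_{b_\pm}h^j\qquad\text{if }\pm\varphi_j(r)>0, \tag{5.4}
$$

where $u_{b_\pm}$ is the upper bound of $b_\pm$. If $\varphi_j(r)=0$, we say that a *tie* occurs.

Suppose that there are no ties. Initially $|\varphi_j(r)|\le2\rho$ for all $j$. The update changes only $\varphi_j(r)$, and moves it towards or past zero by an amount in $[\eta,\frac32\eta]$. So a bound $|\varphi_j(r)|\le2\eta$ before a round becomes $|\varphi_j(r)|\le\frac32\eta$ after it. By (5.1),

$$
\|r\|_\infty\le8\rho\le0.01\ \text{ throughout},\qquad\|r\|_\infty\le8\rho(3/4)^m\ \text{ at the end}. \tag{5.5}
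$$

The next result allows the curve $F$ to be scaled. We need this freedom in Section 5.3, where the upper bounds introduce unknown factors.

**Proposition 5.1.** *If no tie occurs, there is a continuous map $X(\tau,\lambda)$ on $[0,K]\times[1,3]$ whose value is a $\frac12$-regular KKT point for the Hessian $Q_1$ and the linear term $g+\lambda F(\tau)$. It has the following properties.*

*(a) No two conflicting variables of Section 4 are positive together.*

*(b) On the last two segments, where $F$ gives $x_1,\dots,x_{n_0}$ the coefficients $\frac14q_0(t)$, these variables are within distance $\delta/4$ of $\frac\lambda4\bar x(t)$. They vanish outside $\mathcal J_k$ when $|\theta-k|\le\frac12$.*

*Proof.* We maintain the following state between rounds. The vector $x$ and all $a_\pm$ are zero. In each completed round, the variable $b_\pm$ selected by (5.4) is at its upper bound and the other is zero. In each future round both are zero. The errors and the completed rounds then contribute exactly $r$ to the gradient with respect to $x$.

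*Variables that do not take part in a segment.* A component of $x$ with coefficient $H$ has positive gradient on the whole box, so it stays at zero.

The only coupling of a memory variable that can be negative is the last term of (5.3). Its contribution to the gradient is at most $\rho\cdot4\nu\cdot\frac32=0.06$ in absolute value. Hence a memory variable with coefficient $2$ has positive gradient on the whole box.

In a completed round, the selected $b$ has gradient at most $\frac32-2+0.07<0$. The other has gradient at least $8-6-0.07>0$. All these variables therefore stay at their bounds and outside $\mathcal I$.

*One round.* On segment 1, keep $x=0$. The gradient components of $x_i$ and $x_0$ are at least $0.99$.

On segment 2, the scaled coefficients of $(x_i,x_0)$ are $(-\alpha s,-s)$, with $s$ going from $-\lambda$ to $\lambda$. Lemma 5.1 applies with thresholds $r_i/\alpha$ and $r_0$, because $2(3+0.01)<8$. The winner is $x_0$ if $\varphi_j(r)>0$, and $x_i$ otherwise. It ends at a value of at least $0.49$. We describe the case in which $x_0$ wins. The other case follows by exchanging $x_0$ with $x_i$ and $+$ with $-$.

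On segment 3, apply Lemma 5.1 to $a_\pm$, with $s$ going from $-2\lambda$ to $2\lambda$. The threshold of $a_+$ is at most $\rho$, and that of $a_-$ is at least $x_0-\rho$. So $a_+$ wins. It ends at its upper bound with negative gradient, because $2-\rho>\frac32$. It does not affect the gradient of $x_0$, and it increases that of $x_i$.

On segments 4 and 5, reverse the motion of $x_0$. The term $a_+x_i$ only increases the gradient of the loser. The variable $a_+$ keeps its negative gradient, and that of $a_-$ is at least $8-6-\rho>0$.

On segment 6 we have $x=0$. The term $a_+b_-$ raises the threshold of $b_-$ by at least $1$. By Lemma 5.1, $b_+$ wins and ends at its upper bound with negative gradient.

On segment 7, the term $a_-b_+$ raises the threshold of $a_-$ by at least $1$. Lemma 5.1, with $s$ decreasing, returns $a_+$ to zero while $a_-$ keeps a positive gradient. The pair $b_\pm$ satisfies the estimates given above for a completed round.

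The state between rounds is now restored, with $r$ updated by (5.4). The formulas are continuous in $(\tau,\lambda)$ and agree at the ends of the segments. The set $\mathcal I$ has at most one element, except on segment 3, where it may contain the two uncoupled winners. Thus $[Q_1]_{\mathcal I}\succeq I$.

*The final segments.* Here $x_0$ and all memory variables stay fixed and outside $\mathcal I$. The other variables have Hessian $Q_0$. First ignore $r$ and the upper bounds. We have the following KKT points:

- zero on the first final segment;
- the points from zero to $\frac\lambda4\bar x(-1)$ on the second, with constant gradient $\frac\lambda4\bar y(-1)$;
- $\frac\lambda4\bar x(t)$ on the last two.

By Proposition 4.1 they have margin $\delta/4$, with index set $\mathcal J_0$ on the first two segments and $\mathcal J_k$ on the last two.

By (5.2) and (5.5), Lemma 2.2 applies to the final residual $r$. It gives a continuous $\frac12$-regular family within distance $2\|r\|<\delta/4$ of these points. The family starts at zero, since the coefficients there equal $\lambda H+r_i>0$. Its components are below $\frac34+\frac\delta4<1$, so the upper bounds are inactive. This proves (b).

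During the rounds at most one component of $x$ is positive. Afterwards the support of $x$ lies in some $\mathcal J_k$. This proves (a). ∎

### 5.3. Making the homotopy linear

The next lemma replaces parameters by additional variables.

**Lemma 5.2.** *Let $p(\tau)$, $0\le\tau\le L$, traverse $L$ edges of a box $\prod_j[0,u_j]$, with $u_j\in[1,\frac32]$, linearly and one edge per unit interval. Let $X(\tau)$ be a $\mu$-regular path, with $\mu\le1$, for a Hessian $\widehat Q$ and the linear term $c+Gp(\tau)$, on a box contained in $[0,\frac32]^{n'}$. Let $\beta\ge1$ bound the norms of the columns $G_j$, and let*

$$
W\ge3\beta^2/\mu+2\beta\sqrt{n'}.
$$

*Suppose that $e(t)$ is continuous and affine between consecutive integers, and that at each integer $k\in[0,L]$,*

$$
e_j(k)\ge1\ \text{ if }p_j(k)=0,\qquad e_j(k)\le-3\ \text{ if }p_j(k)=u_j. \tag{5.6}
$$

*Then the problem in $(X,p)$ with objective*

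$$
\tfrac12X^T\widehat QX+(c+Gp)^TX+W\big(\tfrac12\|p\|^2+e(t)^Tp\big)
$$

*has a $\mu/2$-regular path $(X,p)(\tau(t))$, where $\tau(t)$ is continuous and nondecreasing and $\tau(k)=k$ at the integers.*

*Proof.* The gradient with respect to $p_j$ is $W(p_j+e_j(t)+G_j^TX/W)$, and $|G_j^TX|/W\le\frac34$ on the whole box. Consider one edge. By (5.6), each coordinate that is fixed on this edge has a nonzero gradient of the correct sign throughout the corresponding unit interval of $t$.

For the moving coordinate, regard $X$ as a function of $p_j$. It is $\beta/\mu$-Lipschitz by Lemma 2.1. Therefore $\psi(p_j)=p_j+G_j^TX/W$ is continuous and strictly increasing, with values in $[-\frac34,\frac94]$.

The function $-e_j(t)$ moves monotonically across $[-1,3]$, in the direction in which the edge is traversed. Define $p_j(t)$ by projecting $-e_j(t)$ onto the range of $\psi$ and applying $\psi^{-1}$. This gives a continuous monotone traversal of the edge that satisfies the first-order conditions.

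The set $\mathcal I$ gains at most the moving coordinate. For a direction $(v,\zeta)$ supported in it,

$$
v^T\widehat Qv+2\zeta G_j^Tv+W\zeta^2\ge\frac\mu2\|v\|^2+\Big(W-\frac{2\beta^2}\mu\Big)\zeta^2\ge\frac\mu2\big(\|v\|^2+\zeta^2\big).\qquad∎
$$

We apply the lemma twice, each time choosing an integer $W$ of polynomial size.

**First application.** Introduce $p_0,\dots,p_K$, and give the variables of Section 5.2 the linear term $g+\sum_kp_kF(k)$. Start with $p_0$ at its upper bound and all other $p_k$ at zero. For $k=1,\dots,K$, first raise $p_k$ to its upper bound and then lower $p_{k-1}$ to zero. On these two edges,

$$
\sum_jp_jF(j)=\lambda F(\tau),\qquad\lambda=p_{k-1}+p_k\in[1,3],\qquad\tau=k-1+p_k/\lambda .
$$

Here $\tau$ increases from $k-1$ to $k$. Proposition 5.1 thus supplies a $\frac12$-regular path along this walk of $2K$ edges.

To define $e$, let $z_1,\dots,z_{2K}$ rise one after another from zero to their own upper bounds. Put

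$$
e=e^0+Ez+g_p/W,
$$

where $g_p$ is the error in the coefficients of $p$, $e_0^0=-4$, and $e_j^0=2$ for $j\ge1$. Column $i$ of $E$ has one nonzero entry, in the row of the coordinate moved by edge $i$. This entry is $-6$ if the coordinate is raised and $9$ if it is lowered.

Ignoring $g_p$, the value of $e_j$ at the integers is $2$ before $p_j$ is raised. It lies in $[-7,-4]$ while $p_j$ is at its upper bound, and it is at least $2$ afterwards. So (5.6) holds, and we obtain a $\frac14$-regular path.

**Second application.** Now make $z$ a vector of variables, with a new weight $W'$ and

$$
e_i'(t)=2-6(t-i+1)+[g_z]_i/W',\qquad0\le t\le2K,
$$

where $g_z$ is the error in the coefficients of $z$. Condition (5.6) holds again, and $e'$ is affine on the whole interval. We obtain a problem whose linear term is affine in $t$. It has a $\frac18$-regular path along which $\tau$ increases from $0$ to $K$.

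At $t=0$ this problem has only one KKT point. Indeed, the gradient with respect to $z$ is positive on the whole box, so $z=0$. The signs in (5.6) then force $p$ to its initial vertex. With this $p$, all remaining gradient components are positive, so the remaining variables are zero.

## 6. Lower bounds

The following deterministic statement contains the construction.

**Theorem 6.1.** *There is an absolute constant $C_0$ with the following property. Given a reversible step $\Phi$ on $S$ cells, a word $w$, and integers $N\ge1$ and $1\le R\le2^N$, one can construct a rational instance of (1.1) in time polynomial in $N+S$. It has $n=O((N+S)^2)$ variables, the box $[0,\frac54]^n$, and $\|Q\|,\|d\|\le1$.*

*For every perturbation with entries at most $n^{-C_0}$ in absolute value, outside a union of at most $2^n$ hyperplanes, the following hold.*

*(a) There is exactly one KKT point at $t=0$, and it extends to an $n^{-C_0}$-regular path on $[0,1]$.*

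*(b) This path has at least $R/2$ distinct active sets.*

*(c) At $t=1$, we have $o_{i,b}\ge0.24$ if $b$ is the $i$th bit of $\Phi^R(w)$, and $|o_{i,b}|\le10^{-5}$ otherwise.*

*Proof.* Take the problem of Section 5.3 with no errors and with all upper bounds $\frac54$. Rescale the parameter to $[0,1]$. The number of variables is $O(\nu m)=O((N+S)^2)$. All data have polynomial encoding length, and their magnitudes are bounded by a fixed polynomial in $n$. Divide the objective by an integer $\Lambda=n^{O(1)}$ so that $\|Q\|,\|d\|\le1$.

Given a perturbation, translate the variables by $g^l$ and multiply the objective by $\Lambda$. The lower bounds become zero, the upper bounds become $\frac54+g_i^u-g_i^l$, and the error in the linear term becomes $\Lambda(g+Qg^l)$. For large enough $C_0$, these satisfy the hypotheses of Section 5, and $n^{-C_0}\le\min\{10^{-5},1/(8\Lambda)\}$.

Fix a round and the signs chosen in all earlier rounds. By (5.4), a tie in that round is an affine equation in the perturbation, with nontrivial dependence on $g$. There are fewer than $2^{\nu m}\le2^n$ such equations. Outside these hyperplanes, Section 5.3 proves (a).

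The path passes in order through points with $\theta=0,1,\dots,R$. At $\theta=k$, Proposition 5.1(b) and (4.2) show that phase $k$ of the first cell has a variable above its lower bound, since $\delta/2>\delta/4$. Phase $k+2$ has none. The active sets at $\theta=k$ and $\theta=k+2$ therefore differ. By Lemma 2.1(c), the active sets at $\theta=0,2,4,\dots$ are all distinct. This proves (b).

Part (c) follows from Proposition 5.1(b) after undoing the translation, since $\delta\le1/800$. ∎

For the rest of the section, fix an integer $C\ge C_0+1$.

**Theorem 6.2.** *There is an absolute constant $c>0$ such that, for every sufficiently large $n$, some instance of (1.1) with $\|Q\|,\|d\|\le1$ has the following property. Let $0<\mu,\sigma\le n^{-C}$, and apply a Gaussian perturbation of level $\sigma$. With probability at least $1-2^{-n}$, the KKT point at $t=0$ is unique and extends to a $\mu$-regular path on $[0,1]$ with at least $2^{1+c\sqrt n}$ active sets.*

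*Consequently (1.2) holds. In particular, under Assumption 1.1 with $\mu=\sigma=n^{-C}$,*

$$
\sup_{Q,q,d,l,u}\mathbb EZ_\mu=2^{\Theta(\sqrt n)}.
$$

*Proof.* Apply Theorem 6.1 to the identity step on one cell, with $R=2^N$. We can take $N=\Omega(\sqrt n)$ and use at most $n$ variables. Pad to $n$ variables with uncoupled variables whose linear coefficient is $1$. These stay at their lower bounds with positive gradient.

The exceptional hyperplanes have probability zero. The probability that some entry of the perturbation exceeds $n^{-C_0}$ is at most $6ne^{-n^2/2}\le2^{-n}$. Theorem 6.1(b) gives $2^{N-1}$ active sets, and Theorem 3.1 gives the upper bound. ∎

This result applies to methods that visit every active set. We next consider arbitrary algorithms. Their input must be finite, so we take $\sigma=n^{-C}$ and round each entry of the Gaussian perturbation to a multiple of $2^{-3n}$. Call this the *rounded perturbation*. It can be sampled in polynomial time, up to an exponentially small error in total variation.

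A rounded entry takes any given value with probability at most $2^{-3n}/\sigma$. By independence, the exceptional hyperplanes have total probability at most $2^{-2n}/\sigma$. The conclusions of Theorem 6.1 thus hold with probability $1-2^{-\Omega(n)}$.

**Theorem 6.3.** *Suppose that a randomized polynomial-time algorithm is given an instance from Theorem 6.1 after a rounded perturbation, together with $x(0)$. Suppose that, for every such instance, it returns a point within $1/20$ of $x(1)$ in the maximum norm, with probability at least $3/4$ over the perturbation and its own random choices. Then $\mathrm{BPP}=\mathrm{PSPACE}$.*

*Proof.* Given $\Phi$, $w$ and $R$, construct the instance, increasing $N$ if necessary so that $n$ is large. Sample the perturbation. The point $x(0)$ is a known vertex of the perturbed box. Run the algorithm and read $\Phi^R(w)$ from its output by Theorem 6.1(c). This succeeds with probability at least $2/3$, and computing $\Phi^R(w)$ is PSPACE-hard by Section 4.1. ∎

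Algorithm 2.1 finds $x(1)$ in polynomial space, because each iterate is determined by an active set and one linear equation in $t$. So PSPACE is the right class.

A user may be content with any acceptable point of the final problem. With general constraints, even this remains hard.

**Theorem 6.4.** *From a 3-CNF formula one can construct in polynomial time an instance of Theorem 6.1, together with additional linear and bilinear inequality constraints that are affine in $t$. If the formula is satisfiable, the following hold for every perturbation allowed in that theorem.*

*(a) The additional constraints are inactive along the whole path. The path therefore still satisfies the linear independence constraint qualification and the strong second-order condition with modulus $n^{-C_0}$.*

*(b) Any point that violates each constraint at $t=1$ by at most $10^{-4}$ yields a satisfying assignment in polynomial time.*

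*Hence, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given $x(0)$, finds such a point with probability at least $3/4$ on all these satisfiable instances under the rounded perturbation.*

*Proof.* Let the formula have $k$ variables, and let $\chi(s)\in\{0,1\}$ be its value at the assignment $s$. Consider the following map on triples $(s,j,a)$, where $s$ and $a$ have $k$ bits and $j$ has $k+1$ bits. First, if $\chi(s)=1$ and $j=0$, replace $a$ by the bitwise exclusive or of $a$ and $s$. Then add $\chi(s)$ to $j$ and add $1$ to $s$, both cyclically.

This map and its inverse are computable in polynomial time. After $2^k$ iterations from zero, $a$ is the first satisfying assignment, if one exists. By Section 4.1, we obtain $\Phi,w,R$ such that this assignment occupies known positions of $\Phi^R(w)$.

Apply Theorem 6.1, and identify the literals with the corresponding variables $o_{i,b}$. For each Boolean variable and each clause, respectively, impose

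$$
o_{i,0}\,o_{i,1}\le10^{-4},\qquad\sum_{(i,b)\text{ in the clause}}o_{i,b}\ \ge\ \frac1{10}-K(1-t).
$$

By Proposition 5.1(a), one factor of each product is always at its lower bound, which has size at most $10^{-5}$. The product constraints are thus inactive.

For $t\le1-1/K$, the right side of a clause constraint is at most $-0.9$. For larger $t$, the path is on the last, constant segment of $F$. There a true literal has value at least $0.24$, by Proposition 5.1(b). All variables are at least $-10^{-5}$, so the clause constraints are inactive in both cases. This proves (a).

At a point as in (b), every clause has a literal of value greater than $0.03$. Two complementary literals cannot both exceed $0.03$, since their product is at most $2\cdot10^{-4}$. Making all such literals true satisfies the formula. The assignment can be checked, which gives the last assertion. ∎

## 7. Conclusion and future work

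Strong regularity makes each predictor subproblem convex and makes the path unique and Lipschitz. It does not make the path short, even when the modulus is inverse polynomial and the linear term and bounds carry inverse-polynomial noise. In the regime of Theorem 6.2, the worst expected number of active sets is $2^{\Theta(\sqrt n)}$, while it is polynomial for strongly convex problems. Unless BPP = PSPACE, a polynomial guarantee for nonconvex path-following needs a further hypothesis, such as the lower bound on the domain of convergence assumed in [12].

The hard instances are designed, and they say nothing about how often long paths occur in applications. The lower bounds also have two restrictions. First, $\mu$ and $\sigma$ must be at most a fixed inverse power of $n$, and we do not know the complexity when both are constant. Second, the construction uses an exact Hessian and an exact homotopy direction. Theorem 3.1 still applies, after conditioning and rescaling, when these data are perturbed independently as well. Whether its exponent remains sharp in that model is open.
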